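# Induced Paths Govern the Worst Case of Distributed Process Migration

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The distributed reassignment algorithm (DRA) of Tziritas et al. lowers the communication cost of an application by moving groups of co-located processes across single links. It is optimal on trees. We determine how far this guarantee extends to other networks, assuming unit-length links, no capacity constraints, and a worst-case initial assignment. Cost-reducing migrations of this kind have a finite approximation ratio if and only if the network is chordal. On a chordal network of $N$ nodes, the ratio is within a factor $N$ of the largest number of induced paths between two nodes. Its largest finite value is $\Theta(3^{N/3})$. On a tree of fully connected $M$-server clusters joined by single links, it is exactly $M/2$ for $M\ge 2$. We also characterize the families of networks with a constant ratio, and we show that the exact ratio of any network is computable in polynomial time.**

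## I. INTRODUCTION

The communication cost of a cloud application depends on how many hops separate its communicating processes. Tziritas, Xu, Hong and Khan [1] proposed DRA, in which each node repeatedly uses a minimum cut to find a group of its processes that would be cheaper on a neighboring node. They showed that on a tree the final assignment is optimal. They also adapted DRA to hierarchical networks, without a guarantee, and left other network structures for future work.

The migration rule makes sense on every network, since a node can always ask whether sending a group across a link lowers the total cost. Exact optimality is too much to expect, because the problem is already NP-hard on a triangle [5]. An approximation guarantee, however, could hold on a much larger class of networks.

We study the following problem: *Given a network with unit-length links and no capacity constraints, find the worst possible ratio between the cost of an assignment that no such migration improves and the optimal cost.*

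Call this ratio $\rho(G)$. We show that it is infinite unless the network $G$ is *chordal*, meaning that it has no induced cycle of length four or more. For chordal networks with $N$ nodes and diameter $D$, we prove

$$\max\Big\{\frac{\mu}{D},\ \sqrt{\mu},\ \frac{\omega}{2},\ \frac{\varphi}{2}\Big\}\ \le\ \rho(G)\ \le\ \mu\cdot\min\{N,\ \omega^{\varphi}\}. \qquad \text{Eq. 1}$$

Here $\mu$ is the largest number of induced paths between two nodes, and $\omega$ is the size of a largest clique. The parameter $\varphi$ is the largest number of nodes on an induced path contained in the neighborhood of one node.

For the lower bounds, we unfold the induced paths between two nodes into an application in which no process can profitably move. For the upper bounds, we count induced paths to obtain weights for a combination of tentative migrations.

Section II reviews earlier work and Section III gives the model. Section IV constructs the bad applications. Section V proves the upper bounds and the resulting classification, and Section VI concludes.

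## II. RELATED WORK

The assignment problem of [1] and its journal version [2] is also known as multifacility location, or minimum 0-extension. Cut methods for paths and trees go back to Picard and Ratliff [3] and Kolen [4]. Kolen also gave an optimality condition on trees in terms of moves to adjacent vertices.

Karzanov [5] and Hirai [6] showed that the problem is polynomial on orientable modular graphs and NP-hard on all others. Kolmogorov [7], Hirai [6], and Dvorak and Kolmogorov [8] prove that local optima are global in tractable cases, using moves that involve many nodes at once. For a single process, Bandelt and Chepoi [9] characterized the graphs on which local optima are global. Bénéteau et al. [10] extended this to longer moves.

For general networks, an $O(\log N/\log\log N)$-approximation is obtained by rounding a linear program [11]. See [12] for recent hardness results.

The closest local search method is the $\alpha\beta$-swap of Boykov, Veksler and Zabih [13], which redistributes the processes of two nodes between those nodes. They showed by a labeling example that its local optima can be arbitrarily bad (see also [14]). Their $\alpha$-expansion, which draws processes from all nodes at once, has ratio at most $2D$. We know of no earlier work that determines on which graphs swaps or single-link migrations have a finite ratio, or how large that ratio is.

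Several of our tools are known. Summing the inequalities of test moves is standard in the analysis of local search [15]. We use elimination orderings of chordal graphs [16], whose relation to induced paths was studied by Farber and Jamison [17]. The growth rate $3^{N/3}$ for induced paths, with its branching argument and layered example, appears in Telle and Villanger [18]. Our last construction is a variant of the corona product [19].

The present work adds the following:

- A characterization of the networks with a finite ratio, and of the families with a constant or polynomial ratio (Theorem 4).
- A linear program of polynomial size for the exact ratio (Theorem 2).
- The exact ratio on trees of cliques joined by single links (Theorem 5).
- The largest finite ratio, up to a constant factor (Theorem 6).

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The network $G$ is a connected simple graph with $N\ge2$ nodes. Let $h(x,y)$ be the hop distance and $\Gamma(x)$ the set of neighbors of $x$. A path is *induced* if its nodes are distinct and only consecutive nodes are adjacent. The parameters $D,\mu,\omega,\varphi$ are those of Eq. 1.

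As in [1], an application has finitely many *real* processes, together with one *virtual* process fixed at each node. Each unordered pair of processes exchanges traffic $w_{pq}\ge0$. If $w_{pq}>0$, we call $p$ and $q$ *partners*. Traffic is static, nodes have no capacity constraints, and no inertia factor is applied.

An assignment $F$ maps each process to a node and keeps the virtual processes in place. Its cost is

$$\operatorname{cost}(F)=\sum_{\{p,q\}}w_{pq}\,h(F(p),F(q)). \qquad \text{Eq. 2}$$

We omit the execution cost, which does not depend on $F$.

### B. Problem Formulation

*Migration*: A set of real processes hosted by one node $s$ moves to one node $y\in\Gamma(s)$. The migration is *beneficial* if it lowers Eq. 2. On a tree, and on a single fully connected cluster, this is exactly the test used by DRA. We use the same test on every network.

*Totally balanced assignment scheme (TBAS)*: Following [1], this is an assignment with no beneficial migration. Since the initial assignment is arbitrary, every TBAS is a possible final state.

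*Locality gap*: $\rho(G)$ is the least $L\ge 0$ such that $\operatorname{cost}(F)\le L\operatorname{cost}(F^*)$ for every application on $G$, every TBAS $F$, and every assignment $F^*$. If there is no such $L$, then $\rho(G)=\infty$.

## IV. APPLICATIONS THAT TRAP LOCAL MIGRATION

We first identify a property that lets us check one process at a time. We then describe the main construction and derive the lower bounds.

### A. Rigid Assignments

An assignment is *rigid* if **(a)** no two real partners share a node, and **(b)** no single real process can lower the cost by moving to another node, adjacent or not.

**Lemma 1.** *A rigid assignment cannot be improved by redistributing the real processes of any two nodes between those nodes. In particular, it is a TBAS.*

**Proof.** Let a set $S$ move from $s$ to $y$ while a set $S'$ moves from $y$ to $s$. Compare the change in cost with the sum of the changes caused by the individual moves. By (b), this sum is nonnegative.

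The two quantities agree on every pair of partners of which at most one moves. If both move, then by (a) one lies in $S$ and the other in $S'$. Their distance is unchanged, whereas the sum records a decrease. The true change is therefore at least the sum. □

### B. The Prefix Application

A walk $x_0,\dots,x_k$ is *straight* if $h(x_{i-1},x_{i+1})=2$ for all $0<i<k$. It may repeat nodes. Every induced path is straight.

Let $s\ne t$, and let $\mathcal W$ be a finite nonempty set of straight walks from $s$ to $t$. Let $T(\mathcal W)$ be the number of distinct prefixes of these walks that have at least one link. We build an application and an assignment $F$ as follows.

**Step 1:** Create one real process for each distinct prefix, including the trivial prefix $(s)$. Place it on the last node of the prefix.

**Step 2:** Put unit traffic between each nontrivial prefix and its *parent*, the prefix obtained by deleting its last step.

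**Step 3:** Put unit traffic between $(s)$ and the virtual process of $s$. Do the same between each complete walk of $\mathcal W$ and the virtual process of $t$.

*Example*: Take four nodes $s,a,b,t$ with every link except $st$, and the walks $(s,a,t)$ and $(s,b,t)$. The assignment costs 4. Moving the process $(s)$ to $a$ gains one unit from $(s,a)$ and loses one to the virtual process of $s$. Its distance to $(s,b)$ does not change. Thus one unit of traffic holds this process against two, because the two pull toward different neighbors. Placing every real process on $t$ costs only 2.

**Lemma 2.** *The assignment $F$ is rigid, and $\rho(G)\ge T(\mathcal W)/h(s,t)$.*

**Proof.** Real partners lie on adjacent nodes, so (a) holds.

Let a real process $p$ move to another node $y$. All its partners were at distance 0 or 1, so it can gain only from a real partner hosted by $y$. Its children lie on distinct nodes, each at distance 2 from the node of its parent, if it has one. Hence $p$ gains at most one unit. If it does gain a unit, two cases arise.

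**(i)** $p$ is the trivial prefix or a complete walk. Then it loses a unit by leaving its virtual partner.

**(ii)** Otherwise $p$ has a parent and a child. If $y$ hosts the parent, the distance to that child grows from 1 to 2. If $y$ hosts a child, the distance to the parent grows from 1 to 2.

This proves (b). Finally, $\operatorname{cost}(F)=T(\mathcal W)$, while placing all real processes on $t$ costs $h(s,t)$. □

### C. Lower Bounds

**Lemma 3.** *Every network satisfies $\rho(G)\ge\mu/D$ and $\rho(G)\ge\sqrt\mu$.*

**Proof.** Let $\mathcal W$ consist of $\mu$ induced paths from $s$ to $t$, and put $d=h(s,t)$. Since $T(\mathcal W)\ge\mu$, Lemma 2 gives the first bound.

For $1\le j\le d$, mark on each path the step by which it first reaches distance $j$ from $s$. Let $A_j$ be the set of prefixes that end with the marked step, and $B_j$ the set of suffixes that begin with it. A path is determined by its prefix and suffix, so $|A_j||B_j|\ge\mu$.

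The members of $A_j$ end at distance $j$ from $s$, and those of $B_j$ begin at distance $j-1$. Thus the sets $A_j$ are pairwise disjoint, and so are the sets $B_j$. Writing $\mathcal W'$ for the set of reversed paths, we get

$$T(\mathcal W)+T(\mathcal W')\ge\sum_{j=1}^d(|A_j|+|B_j|)\ge2d\sqrt\mu .$$

Apply Lemma 2 to whichever of $\mathcal W,\mathcal W'$ has more prefixes. □

**Lemma 4.** *Every network satisfies $\rho(G)\ge\omega/2$ and $\rho(G)\ge\varphi/2$.*

**Proof.** Fix a node $t$ of a largest clique. Place one real process on each other node of the clique. Give it unit traffic with every other real process, with the virtual process of its host, and with the virtual process of $t$.

Each real process has exactly one partner on each of the $\omega$ nodes. Its total distance to them is $\omega-1$, and no location gives less. So the assignment is rigid. It costs $\omega(\omega-1)/2$, while placing all real processes on $t$ costs $\omega-1$. This proves the first bound, and in particular $\rho(G)\ge1$.

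For the second bound we may assume $\varphi\ge3$. Take an induced path with $\varphi$ nodes inside some $\Gamma(v)$. Its ends $s,t$ are at distance 2. Apply Lemma 2 to this path together with $(s,v,t)$, for which $T=\varphi+1$. □

**Theorem 1.** *The lower bound in Eq. 1 holds for every network. If $G$ is not chordal, then $\rho(G)=\infty$, even for applications that form a single chain with unit traffic.*

**Proof.** The first statement is Lemmas 3 and 4. For the second, take an induced cycle of length $\ell\ge4$. Walk around it $k$ times and then take one more step. This walk is straight and its ends are adjacent. Lemma 2 gives $\rho(G)\ge k\ell+1$ for every $k$. □

**Zero-benefit migrations.** Allowing these does not help. In a rigid assignment, add traffic $\varepsilon>0$ between each real process and the virtual process of its host. Every nonempty migration now strictly raises the cost, and the ratios above are recovered as $\varepsilon\to0$.

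## V. UPPER BOUNDS AND CLASSIFICATION

### A. Migration Certificates

Consider numbers $\lambda_t(s,y)\ge0$, defined for all nodes $t,s$ and all $y\in\Gamma(s)$. Informally, $\lambda_t(s,y)$ is the weight with which we try sending a process from $s$ to $y$ when its optimal location is $t$. Put

$$\Phi_t(s,x)=\sum_{y\in\Gamma(s)}\lambda_t(s,y)\,\big(h(y,x)-h(s,x)\big). \qquad \text{Eq. 3}$$

We call $\lambda$ a *certificate of value $L$* if it satisfies three conditions:

- **(C1)** $\lambda_t(t,y)=0$ for all $t$ and all $y\in\Gamma(t)$.
- **(C2)** $\Phi_t(u,v)+\Phi_t(v,u)\le-1$ for all $t$ and every link $uv$.
- **(C3)** $\sum_{y\in\Gamma(s)}|\lambda_t(s,y)-\lambda_{t'}(s,y)|\le L$ for all $s$ and every link $tt'$.

**Lemma 5.** *A certificate satisfies $\Phi_t(s,s')+\Phi_t(s',s)\le-h(s,s')$ for all $t$ and all $s\ne s'$.*

**Proof.** Let $s=x_0,\dots,x_k=s'$ be a shortest path. For every node $y$, the triangle inequality gives $h(y,x_k)-k\le h(y,x_1)-1$. Hence $\Phi_t(x_0,x_k)\le\Phi_t(x_0,x_1)$. Symmetrically, $\Phi_t(x_k,x_0)\le\Phi_t(x_k,x_{k-1})$.

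For $0<i<k$ we have $h(y,x_{i-1})+h(y,x_{i+1})\ge2$, and so

$$0\le\Phi_t(x_i,x_{i-1})+\Phi_t(x_i,x_{i+1}).$$

Add all these inequalities and apply (C2) to each of the $k$ links. □

**Theorem 2.** *For every network and every $L\ge0$, we have $\rho(G)\le L$ if and only if there is a certificate of value $L$. Consequently, $\rho(G)$ is computable in time polynomial in $N$.*

**Proof.** *Sufficiency.* Let $F$ be a TBAS and $F^*$ any assignment. For each process $p$, put $a_p(y)=\lambda_{F^*(p)}(F(p),y)$. By (C1), this is zero for virtual processes.

For each node $s$, each $y\in\Gamma(s)$ and each $\theta>0$, consider migrating the set $\{p:F(p)=s,\ a_p(y)\ge\theta\}$ to $y$. The change in cost is nonnegative. Integrating over $\theta$ and summing over $s$ and $y$ gives

$$0\le\sum_{\{p,q\}}w_{pq}E_{pq}, \qquad \text{Eq. 4}$$

where $E_{pq}$ is the accumulated change in the distance between $p$ and $q$.

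Write $s=F(p)$, $s'=F(q)$, $t=F^*(p)$ and $t'=F^*(q)$. Applying (C3) along a shortest path from $t$ to $t'$ gives

$$\sum_y|\lambda_t(s',y)-\lambda_{t'}(s',y)|\le L\,h(t,t'). \qquad \text{Eq. 5}$$

Two cases arise.

**(i)** $s=s'$. The distance becomes 1 when exactly one of the two processes moves, and otherwise stays 0. So $E_{pq}$ equals the left side of Eq. 5.

**(ii)** $s\ne s'$. Each migration moves at most one of the two, so $E_{pq}=\Phi_t(s,s')+\Phi_{t'}(s',s)$. The distance differences in Eq. 3 lie in $[-1,1]$, so Eq. 5 gives $\Phi_{t'}(s',s)\le\Phi_t(s',s)+L\,h(t,t')$. Lemma 5 now applies.

In both cases $E_{pq}\le L\,h(t,t')-h(s,s')$. Eq. 4 then yields $\operatorname{cost}(F)\le L\operatorname{cost}(F^*)$.

*Necessity.* Take one process for each ordered pair of nodes $(s,t)$, with $(t,t)$ being the virtual process of $t$. Put $F(s,t)=s$ and $F^*(s,t)=t$. For each migration $m$ from $F$, let $\delta_m(p,q)$ be the change it causes in the distance between $p$ and $q$. Put

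$$b(p,q)=L\,h(F^*(p),F^*(q))-h(F(p),F(q)).$$

If $\rho(G)\le L$, then every $w\ge0$ with $\delta_m\cdot w\ge0$ for all $m$ satisfies $b\cdot w\ge0$. By Farkas' lemma, there are numbers $\alpha_m\ge0$ with $\sum_m\alpha_m\delta_m\le b$ in every coordinate.

Let $\lambda_t(s,y)$ be the sum of $\alpha_m$ over the migrations that move the process $(s,t)$ to $y$. Virtual processes never move, which gives (C1). For a link $uv$, the coordinate $\{(u,t),(v,t)\}$ is exactly (C2). For a link $tt'$, the coordinate $\{(s,t),(s,t')\}$ says that the migrations separating these two processes have total weight at most $L$. This implies (C3).

Finally, minimizing $L$ subject to (C1)–(C3) is a linear program of polynomial size, once each absolute value is replaced by a new variable. It is infeasible exactly when $\rho(G)=\infty$. □

### B. Chordal Networks

We use the theorem of Fulkerson and Gross [16]: *a graph is chordal if and only if its nodes can be ordered so that the later neighbors of each node are pairwise adjacent.* In this subsection $G$ is chordal and $<$ is such an order. A walk is *ascending* if its nodes increase in this order.

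**Lemma 6.** *(a) A straight walk whose last step ascends is ascending. (b) Every straight walk is an induced path.*

**Proof.** (a) The two neighbors of an inner node on the walk are distinct and nonadjacent, so they cannot both be later than it. Hence a descending step is never followed by an ascending one.

(b) Suppose $x_i$ and $x_j$ are equal or adjacent, with $j-i\ge2$ as small as possible. Straightness gives $j-i\ge3$. If $x_i=x_j$, then $x_i$ is adjacent to $x_{j-1}$, contradicting minimality. So $x_i,\dots,x_j$ is an induced cycle of length at least four, which is impossible. □

Let $\mathcal P_s$ be the set of induced paths that start at $s$ and have at least one link.

*Share system*: For every node $t$ and every link $uv$, choose $\sigma_t(u,v),\sigma_t(v,u)\ge0$ with sum 1. For a path $Q$ with last step $(u,v)$, write $\sigma_t(Q)=\sigma_t(u,v)$. We call $\sigma$ a *share system* if $\sigma_t(Q)=0$ for every $t$ and every $Q\in\mathcal P_t$.

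**Lemma 7.** *Every share system gives*

$$\rho(G)\le\max_{s}\ \max_{\text{links }tt'}\ \sum_{Q\in\mathcal P_s}|\sigma_t(Q)-\sigma_{t'}(Q)|. \qquad \text{Eq. 6}$$

**Proof.** Let $\lambda_t(s,y)$ be the sum of $\sigma_t(Q)$ over the induced paths $Q$ with first step $(s,y)$. Then (C1) holds by definition, and (C3) holds with $L$ equal to the right side of Eq. 6.

By Lemma 6(b), the induced paths with first step $(u,v)$ are of exactly two kinds. One is that step alone. The others consist of $u$ followed by an induced path with first step $(v,z)$, where $h(u,z)=2$. Therefore

$$\lambda_t(u,v)=\sigma_t(u,v)+\sum_{z\in\Gamma(v):\,h(u,z)=2}\lambda_t(v,z).$$

By Eq. 3, the last sum equals $\Phi_t(v,u)+\lambda_t(v,u)$. Thus

$$\Phi_t(v,u)=\lambda_t(u,v)-\lambda_t(v,u)-\sigma_t(u,v).$$

Adding the same identity with $u$ and $v$ exchanged gives (C2) with equality. Now apply Theorem 2. □

It remains to find a share system that changes little when $t$ moves across a link. Let $R_t$ be the set of links that lie on ascending induced paths starting at $t$. For a link $uv$ with $u<v$, define

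$$\big(\sigma_t(u,v),\sigma_t(v,u)\big)=\begin{cases}(0,1)&\text{if }uv\in R_t,\\(1,0)&\text{otherwise.}\end{cases} \qquad \text{Eq. 7}$$

**Lemma 8.** *Eq. 7 defines a share system.*

**Proof.** Let $Q\in\mathcal P_t$ end with the step $(a,b)$. If $a<b$, then $Q$ is ascending by Lemma 6(a). So $ab\in R_t$ and $\sigma_t(Q)=0$.

If $a>b$, we must show that $ab\notin R_t$. Otherwise some induced path $Q'$ from $t$ ends with $(b,a)$. The reverse of $Q'$ begins with the last step of $Q$. Overlapping the two on this step gives a straight walk from $t$ back to $t$, contradicting Lemma 6(b). □

**Lemma 9.** *Let $tt'$ be a link with $t<t'$. Let $X$ consist of $t'$ and all nodes on ascending induced paths that start at $t$ and lie inside $\Gamma(t')$. Then every link that belongs to exactly one of $R_t,R_{t'}$ has both ends in $X$. Moreover, $|X|\le\omega^\varphi$.*

**Proof.** We begin with an observation. Let $x_0,\dots,x_k$ be an ascending induced path with $k\ge1$, and let $v<x_0$ be adjacent to $x_0$. Then $v$ is adjacent to no $x_i$ with $i\ge2$, since $x_0$ and $x_i$ would be nonadjacent later neighbors of $v$. So $v,x_1,\dots,x_k$ is an ascending induced path if $v$ is adjacent to $x_1$, and $v,x_0,\dots,x_k$ is one otherwise. Hence all links of the original path lie in $R_v$, except possibly $x_0x_1$ when $v$ is adjacent to $x_1$.

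**(i)** Let $e\in R_{t'}\setminus R_t$. The observation with $v=t$ and $x_0=t'$ shows that $e=t'x_1$, where $x_1>t'$ is adjacent to $t$. The path $t,x_1$ is ascending and lies inside $\Gamma(t')$, so $x_1\in X$.

**(ii)** Let $e\in R_t\setminus R_{t'}$ be the last link of an ascending induced path $t=x_0,\dots,x_k$. If $t'$ lies on this path, then $t'=x_1$. All later links belong to $R_{t'}$, so $e=tt'$.

Suppose instead that $t'$ is not on the path. Let $j$ be the largest index with $x_0,\dots,x_j\in\Gamma(t')$. If $j=k$, we are done. If $j<k$, then $x_{j+1}$ is a later neighbor of $x_j$ that is not adjacent to $t'$, which forces $t'<x_j$. The observation, applied to $x_j,\dots,x_k$ and $v=t'$, now gives $e\in R_{t'}$, a contradiction.

For the size bound, each node has at most $\omega-1$ later neighbors, and the paths defining $X$ have at most $\varphi-1$ links. Therefore

$$|X|\le1+\sum_{i=0}^{\varphi-1}(\omega-1)^i\le1+\omega^{\varphi-1}\le\omega^\varphi. \qquad □$$

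**Theorem 3.** *Every chordal network satisfies $\rho(G)\le\mu\cdot\min\{N,\omega^\varphi\}$ and $\rho(G)\le\max_s|\mathcal P_s|$.*

**Proof.** Use Eq. 7 in Lemma 7. Every term in Eq. 6 is at most 1, which gives the second bound. By Lemma 9, a term is nonzero only if $Q$ ends in $X$. At most $\mu$ paths of $\mathcal P_s$ end at each node of $X$, which gives the first bound. □

**Theorem 4.** *For a network $G$, and for a family of networks, the following hold.*

- **(a)** *$\rho(G)=1$ if $G$ is a tree, and $\rho(G)\ge3/2$ otherwise.*
- **(b)** *$\rho(G)$ is finite if and only if $G$ is chordal. In that case $\mu/N\le\rho(G)\le N\mu$.*
- **(c)** *$\rho$ is bounded by a polynomial in $N$ on the family if and only if its members are chordal and $\mu$ is bounded by a polynomial in $N$.*
- **(d)** *$\rho$ is bounded by a constant on the family if and only if its members are chordal and $\mu,\omega,\varphi$ are bounded.*

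**Proof.** Parts (b)–(d) follow from Theorems 1 and 3.

On a tree, give share 1 to the steps toward $t$ and share 0 to the others. For adjacent $t,t'$, the shares differ only on the link $tt'$, and exactly one path of $\mathcal P_s$ ends with this link. Lemma 7 gives $\rho(G)\le1$, recovering the optimality theorem of [1], and Lemma 4 gives equality. Any other network is either not chordal or contains a triangle, so Theorem 1 gives $\rho(G)\ge3/2$. □

### C. Hierarchical Networks

A *block* is a bridge or a maximal 2-connected subgraph. Suppose that fully connected clusters of $M\ge2$ servers are arranged in a tree, with one link between neighboring clusters. Then every block is a clique and $\omega=M$.

**Theorem 5.** *If every block of $G$ is a clique, then $\rho(G)=\omega/2$.*

**Proof.** Lemma 4 gives the lower bound. The network is chordal, since every cycle lies in a block.

Deleting the links of a block $B$ leaves one component for each node of $B$. Let $g_x(B)$ be the node of $B$ in the component of $x$. On the links of $B$, let $\sigma_t$ be 1 for steps into $g_t(B)$, 0 for steps out of $g_t(B)$, and $1/2$ for all other steps.

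An induced path contains at most two nodes of each block. It follows that any two nodes are joined by a unique induced path. It also follows that the paths of $\mathcal P_s$ with last link in $B$ end with the steps $(g_s(B),v)$, one path for each other node $v$ of $B$. In particular, $\sigma$ is a share system.

Let $tt'$ be a link of the block $B$. For every other block $B'$ we have $g_t(B')=g_{t'}(B')$. So, with $g=g_s(B)$, the sum in Eq. 6 equals

$$\sum_{v\in B\setminus\{g\}}|\sigma_t(g,v)-\sigma_{t'}(g,v)|.$$

If $g\in\{t,t'\}$, this is $1+(|B|-2)/2=|B|/2$. Otherwise only $v=t$ and $v=t'$ contribute, and the sum is 1. Both values are at most $\omega/2$. □

The ratio $M/2$ does not depend on the number of clusters. Its lower bound uses a single cluster, so it applies to the hierarchical rule of [1] as stated. Its upper bound assumes that benefits are measured in hops between servers, as in Section III, whereas the inter-cluster rule of [1] counts hops between clusters.

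Two small changes to the topology destroy this guarantee.

**An extra link.** Join two clusters by exactly two links with no common end. This creates an induced 4-cycle, so $\rho(G)=\infty$.

**A missing link per cluster.** Take a chain of $k$ clusters with $M\ge4$. Each has distinct entry and exit servers, and each exit is linked to the next entry. In each cluster, delete the link between its entry and exit. The first entry and the last exit are now at distance $3k-1$ and are joined by $(M-2)^k$ induced paths. Lemma 2 gives $\rho(G)\ge(M-2)^k/(3k-1)$.

### D. Extremal Networks

**Theorem 6.** *For $N\ge6$, the largest finite value of $\rho(G)$ over networks with $N$ nodes lies between $3^{\lfloor N/3\rfloor-1}$ and $3^{(N+2)/3}$. The lower bound holds on a network of diameter 2.*

**Proof.** Put $k=\lfloor N/3\rfloor-1$. Form layers $\{s\},V_1,\dots,V_k,\{t\}$ with $|V_i|=3$. Link two nodes when they lie in the same layer or in consecutive layers. Make each of the remaining one, two or three nodes a hub, adjacent to every other node.

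Ordering the nodes by layer, with the hubs last, shows that the network is chordal. Its diameter is 2. Choosing one node per layer gives $3^k$ induced paths from $s$ to $t$. These paths and their parents are $2\cdot3^k$ distinct prefixes. Lemma 2 gives $\rho(G)\ge3^k$.

For the upper bound we use the branching argument of [18]. Let $I(n)$ be the largest value of $|\mathcal P_s|$ in any graph with at most $n$ nodes besides $s$. Suppose $s$ has $r\ge1$ neighbors. After its first step, an induced path avoids $s$ and the other $r-1$ neighbors. Hence $I(0)=0$ and

$$I(n)\le\max_{1\le r\le n}r\,\big(1+I(n-r)\big).$$

We show by induction that $I(n)\le3^{n/3+1}-2$. The term for $r$ is at most $r(3^{(n-r)/3+1}-1)$. For $r\ge2$ this is at most $3^{n/3+1}-2$, because $r\le3^{r/3}$ for every positive integer $r$. For $r=1$ the same bound holds, because $3(3^{1/3}-1)>1$.

A network with a finite ratio is chordal, so Theorem 3 gives $\rho(G)\le I(N-1)<3^{(N+2)/3}$. □

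Finally we examine the two factors in the upper bound of Eq. 1. The factor $N$ is best possible up to a constant, since a complete network has $\mu=1$ and $\rho=N/2$. The next theorem shows that $\mu\,\omega^\varphi$ cannot be replaced by any polynomial in $\mu$, $\omega$ and $\varphi$.

**Theorem 7.** *For every $k\ge1$ there is a chordal network with $\mu,\omega,\varphi\le2k+2$ and $\rho(G)\ge2^k$.*

**Proof.** We build graphs $H_j$ with nonnegative integer link weights $w$ and a set of $n_j$ nodes called *ports*. The graph $H_0$ is one link of weight 1, and both its ends are ports.

To build $H_{j+1}$, take a *central* copy of $H_j$ and multiply its weights by $n_j$. For each port $a$ of this copy, add a fresh copy $H^a$ of $H_j$ and link $a$ to all of its nodes. These new links have weight 1 at the ports of $H^a$ and weight 0 elsewhere. The ports of $H_{j+1}$ are those of the fresh copies. Every port meets a link of positive weight.

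For adjacent nodes $x,y$, put

$$\pi(x,y)=w(xy)-\sum_{z\in\Gamma(x):\,h(z,y)=2}w(xz).$$

We claim that $\pi(x,y)\le1$ if $x$ is a port, and $\pi(x,y)\le0$ otherwise. This holds in $H_0$. In $H_{j+1}$, three cases arise.

**(i)** $x\in H^a$. For $y\in H^a$ the value is unchanged, since $a$ is adjacent to $y$. For $y=a$ it equals $w(xa)$, which is 1 for a port and 0 otherwise.

**(ii)** $x$ is central and was not a port. Its nonpositive values are multiplied by $n_j$.

**(iii)** $x=a$ is central and was a port. For central $y$, the $n_j$ new links of weight 1 are subtracted, so the value is at most $n_j-n_j=0$. For $y\in H^a$, a central link of weight at least $n_j$ is subtracted, so the value is at most $1-n_j\le0$.

This proves the claim.

Let $G$ be $H_k$ with one hub added. Place one real process on each node of $H_k$, with traffic given by the link weights. Give the process on each port unit traffic with the virtual process of that port.

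Moving the process on $x$ to a neighbor $y$ in $H_k$ gains $\pi(x,y)$, less one unit if $x$ is a port. Moving it anywhere else brings no partner closer. By the claim, the assignment is rigid.

Its cost is $W_k$, where $W_j$ denotes the total weight of $H_j$. Placing all real processes on the hub costs $n_k$. We have $W_{j+1}=2n_jW_j+n_j^2$ and $n_{j+1}=n_j^2$, with $W_0/n_0=1/2$. Therefore

$$\rho(G)\ge W_k/n_k=3\cdot2^{k-1}-1\ge2^k.$$

It remains to check the parameters. Adding a node adjacent to all others preserves chordality, and so does gluing two chordal graphs at one node. Hence $G$ is chordal. Each stage, and the hub, raises the clique number by one, so $\omega=k+3$.

In $H_{j+1}$, an induced path with both ends in one copy $H^a$ either stays in that copy or is the two-link path through $a$. Every other induced path is a possibly trivial induced path of the central copy, extended by at most one node at each end. The extensions, and the ends of the central part, are determined by the ends of the whole path.

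So each stage raises $\mu$ by at most one, and the largest number of nodes on an induced path by at most two. The hub adds at most one induced path between any two nodes, and that path has at most three nodes. Thus $\mu\le k+2$ and $\varphi\le2k+2$. □

**Swap moves.** All our lower bounds use rigid assignments, which by Lemma 1 are local optima for $\alpha\beta$-swaps. Conversely, every local optimum for swaps is a TBAS. Theorems 1 and 3–7 therefore also hold for the locality gap of the $\alpha\beta$-swap on Eq. 2.

## VI. CONCLUSIONS

We determined the reach of DRA's migration rule on uncapacitated networks with unit-length links. The rule is always optimal only on trees, and it has a finite worst-case ratio exactly on chordal networks. On these, the number of induced paths fixes the ratio within a factor $N$, and a linear program gives it exactly.

The lower bounds persist if groups may travel any distance or accept zero-benefit migrations. A finite guarantee on a grid, or on a ring of four or more nodes, therefore requires a different mechanism, such as joint moves from several nodes, cost-increasing moves, or control over the initial assignment. The corresponding classification for links of unequal length remains open.
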